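# A Dimension-Free Reduction of Multi-task Semi-Supervised Learning to Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the optimal performance of multi-task semi-supervised classification of Gaussian mixtures with uncertain labels, without any assumption on how the tasks are related. For every prior on bounded class means, every dimension and every number of tasks, the problem is equivalent to a supervised one, whose numbers of clean labels solve a variational problem. This gives the mutual information, with an error per sample that depends neither on the dimension nor on the number of tasks, and the Bayes risk away from phase transitions. For homogeneous binary tasks, a self-training algorithm that calls the supervised rule a bounded number of times is optimal up to the first jump of the Bayes risk. Such jumps do occur when there are as many tasks as dimensions and their relatedness has to be learned.

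## I. Introduction

A learner who lacks labels can turn to unlabeled samples, to unreliable labels, or to other tasks. Léger and Couillet [1] combine these three resources in a single linear classifier for Gaussian mixtures, and assess it against the Bayes risk computed in [2] (see [3] for uncertain labels). This benchmark was derived by a non-rigorous cavity argument. It concerns a fixed number of binary tasks, with uniformly oriented means and a known correlation matrix.

The two limitations discussed in [1], namely multiple classes and the need to estimate the correlation matrix, both lead outside this setting. The second is the more serious. When tasks are numerous, discovering what they share (a subspace, a sparse support, a cluster structure) is the main part of the problem, and the number of quantities needed to describe the learner's state grows without bound.

We show that one principle covers all these cases: *a sample is worth an explicit fraction of a clean label, which depends on the rest of the problem only through how well its own task is solved.* More precisely, our analysis allows us to:

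- Express the mutual information through the supervised problem alone, for any prior, any dimension, any number of tasks and any fixed number of classes (Theorem 3).
- Identify the Bayes risk with that of an equivalent supervised problem (Theorem 6).
- Turn the supervised Bayes rule into a semi-supervised algorithm which, for homogeneous binary tasks, is optimal as long as the Bayes risk has not jumped (Theorem 10).
- Prove that learning the relatedness of many tasks can produce such a jump (Proposition 11).

Rigorous formulas of this type are known for one semi-supervised task [4], and for one spike with a generative prior [5]. The most general results we are aware of are [6] and [7], in which $T$ tasks can be encoded as a signal of rank proportional to $T$. The result of [7] requires a fixed rank, concentration of the free energy and a $C^1$ supervised limit. That of [6] requires a variance bound on the free energy and, for independent rows, a rank below the power $1/20$ of the dimension. Growing ranks with i.i.d. entries are treated in [8]. Theorems 3 and 6 need no independence, concentration or smoothness hypothesis on the prior, and put no restriction on $T$.

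Several ideas are borrowed. Our formula is of Hopf–Lax type, as in Mourrat's approach [9]. Adding samples one at a time follows [2], [10], and the control of posterior covariances by additional observations is a form of pinning [11]. For fixed rank, the link between differentiability and overlap concentration is established in [12]. The algorithm is an orthogonalized form of approximate message passing, analyzed by Gaussian conditioning [13]; unlike [14], it needs no Lipschitz assumption on the denoiser. The main new step is to let the amount of supervised data depend on the signal and on the observations. Such a choice carries $O(\log n)$ bits per task, against $n$ samples per task, so that it is negligible for every $T$.

Section II presents the model and Section III the main results. Section IV treats homogeneous tasks and gives the algorithm. Section V applies the results to tasks of unknown relatedness, and Section VI discusses limitations. All proofs are in the appendices.

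A superscript $t$ refers to Task $t$, and $\operatorname{avg}_t=\frac1T\sum_t$. We write $\langle A,B\rangle=\operatorname{tr}A^{\mathsf T}B$, and $\|\cdot\|$ is the associated norm. For families of matrices indexed by the tasks, $\langle S,Q\rangle=\sum_t\langle S^t,Q^t\rangle$. The standard Gaussian tail function is $\mathcal Q$.

## II. Model and assumptions

**Assumption 1 (On the data distribution).** The means $M=(M^1,\dots,M^T)$, with $M^t\in\mathbb R^{p\times K}$, follow an arbitrary joint law $P$ such that $\|M^t\|^2\le R$ for all $t$. Task $t$ has $n$ samples $(d,x)$, where
$$x=M^ty+z,\qquad z\sim\mathcal N(0,I_p).$$
The hidden class vector $y\in\mathbb R^K$ satisfies $\|y\|\le1$, and $d$ is an observed annotation. The law of $(d,y)$ is arbitrary and may depend on $t$. The means, the pairs $(d,y)$ and the noises are all independent.

For $K$ classes, $y$ is a canonical basis vector and $d$ is a vector of class probabilities. This covers labeled, unlabeled and uncertain data, as well as unbalanced classes. The symmetric binary model is $K=1$, $y=\pm1$. Tasks of unequal (binomial) sizes are obtained by allowing void samples, for which $d$ announces $y=0$.

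Let $\mathcal D$ be the dataset. For $Q\succeq0$ of size $K$ and $z\sim\mathcal N(0,I_K)$, let $\psi^t(Q)$ be the Kullback–Leibler divergence of the law of $(d,Q^{1/2}y+z)$ from that of $(d,z)$. Set
$$F^t(Q)=\mathbb E[\hat y\hat y^{\mathsf T}],\qquad \hat y=\mathbb E[y\mid d,\,Q^{1/2}y+z].$$
The mutual information of a Gaussian channel is concave in the matrix signal-to-noise ratio, and its gradient is half the error covariance [15]. Hence $\psi^t$ is convex, $\psi^t(0)=0$, and
$$\nabla\psi^t=\tfrac12F^t,\qquad F^t(Q)\succeq F^t(0)\succeq0,\qquad \operatorname{tr}F^t(Q)\le1.\tag{1}$$
For a family $Q$, we write $\Psi(Q)=\sum_t\psi^t(Q^t)$.

Let $D(n)$ be the divergence of the law of $\mathcal D$ from its law when $M=0$. It determines the mutual information, since
$$I(M;\mathcal D)=n\sum_t\mathbb E\,\psi^t\big((M^t)^{\mathsf T}M^t\big)-D(n).$$

We now describe the supervised problem. A *budget* is a family $S$ of positive semidefinite $K\times K$ matrices. A *block* of budget $S$ is the observation
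$$Y^t=M^tS^t+Z^t(S^t)^{1/2},\qquad 1\le t\le T,$$
with independent standard Gaussian matrices $Z^t$. When $S^t$ is diagonal with integer entries, $Y^t$ lists the class-wise sums of a clean dataset with $S^t_{jj}$ samples in class $j$. The sum of two independent blocks is a sufficient statistic for the pair, so budgets add up. The expected log-likelihood ratio of a block, given the true means, is
$$f_M(S)=\mathbb E_Z\log\int\exp\sum_t\Big(\langle Y^t,A^t\rangle-\tfrac12\langle S^t,(A^t)^{\mathsf T}A^t\rangle\Big)\,P(dA).$$

Our first theorem is non-asymptotic. The other results use the following regime.

**Assumption 2 (Growth rate).** We consider a sequence of models indexed by $N\to\infty$, with $n=\lfloor\alpha N\rfloor$, such that:

- $K$ and $R$ are fixed, and $F^t(0)\succeq\eta I_K$ for a fixed $\eta>0$.
- $D(\lfloor\alpha N\rfloor)/(NT)\to u(\alpha)$ for every $\alpha>0$.

The dimension, the number of tasks and the prior may depend on $N$ in any way. The first condition holds, for instance, if labeled samples of every class make up a positive proportion of the data. The second always holds along a subsequence, because $D$ is convex with increments in $[0,RT/2]$ (Appendix A).

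We call $\alpha$ *regular* if the convex function $u$ is differentiable at $\alpha$. All but countably many values are regular.

## III. Main results

Let $\mathbb S_n$ be the set of budgets with integer entries and $\operatorname{tr}S^t\le n$ for all $t$. Define
$$c_n(S)=\max_{Q^t\succeq0,\ \operatorname{tr}Q^t\le R}\Big[\tfrac12\langle S,Q\rangle-n\Psi(Q)\Big],\tag{2}$$
$$U(n)=\mathbb E\max_{S\in\mathbb S_n}\big[f_M(S)-c_n(S)\big].\tag{3}$$
The two terms in (3) separate the two aspects of the problem. The function $f_M$ depends on the relations between tasks, but not on the labeling. The cost $c_n$ depends on the labeling, but not on the prior or the dimension.

**Theorem 3.** *Under Assumption 1, for all $p$, $T$ and $n\ge2$,*
$$\frac{|D(n)-U(n)|}{nT}\le C\,n^{-1/7},$$
*where $C$ depends only on $K$ and $R$.*

**Remark 4.** The usual replica formula has the expectation inside the maximum, and is false in this generality. Take one binary task whose mean has two possible values, of different norms. Then $D(n)/n\to\mathbb E\psi(\|M\|^2)$, whereas exchanging expectation and maximum gives $\psi(\mathbb E\|M\|^2)$.

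We next turn to the classification error.

**Definition 5.** Given an observation $\mathcal O$, let $m^t(\mathcal O)=\mathbb E[M^t\mid\mathcal O]$. The *overlap* of Task $t$ is $Q^t(\mathcal O)=m^t(\mathcal O)^{\mathsf T}m^t(\mathcal O)$. The *Bayes risk* $\varepsilon^t(\mathcal O)$ is the smallest probability of misclassifying a new sample $M^ty+z$, with $y$ uniform on the finite set of class vectors. Finally, $\mathcal R(Q)$ is the smallest probability of error in recovering $y$ from $Q^{1/2}y+z$.

In the symmetric binary model, $\mathcal R(q)=\mathcal Q(\sqrt q)$.

**Theorem 6.** *Under Assumptions 1 and 2, let $\alpha$ be regular. Let $S_\star=S_\star(M)\in\mathbb S_n$ attain the maximum in (3), up to an error $o(nT)$ in expectation. Let $\mathcal O_\star$ consist of $S_\star$ and of a block of budget $S_\star$, independent of $\mathcal D$ given $M$. Then:*

1. *The overlaps coincide:* $\operatorname{avg}_t\mathbb E\|Q^t(\mathcal D)-Q^t(\mathcal O_\star)\|\to0$.
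2. *The Bayes risks coincide:*
$$\operatorname{avg}_t\big|\varepsilon^t(\mathcal D)-\varepsilon^t(\mathcal O_\star)\big|\to0,\qquad \operatorname{avg}_t\big|\varepsilon^t(\mathcal D)-\mathbb E\,\mathcal R(Q^t(\mathcal O_\star))\big|\to0.$$
3. *With $Q=Q(\mathcal D)$, we have $\mathbb E\Psi(Q)/T\to u'(\alpha)$ and*
$$\mathbb E\big[c_n(S_\star)+n\Psi(Q)-\tfrac12\langle S_\star,Q\rangle\big]=o(nT).$$

The last item says that $Q$ nearly attains the maximum in (2), whose first-order condition is $S_\star^t=nF^t(Q^t)$. In this sense, each sample of Task $t$ is worth $F^t(Q^t)$ clean labels.

**Remark 7.** As a check, take $T$ fixed, $N=p$, and isotropic means with a known Gram matrix $\mathcal M$. The supervised function is then the Gaussian one, $\frac12\operatorname{tr}\mathcal MS-\frac12\log\det(I+\mathcal MS)$, where $S$ is block diagonal and rescaled by $p$. The stationarity conditions of (2) and (3) are
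$$Q^t=\big[\mathcal M-\mathcal M(I+S\mathcal M)^{-1}\big]_{tt},\qquad S^t=\alpha F^t(Q^t).$$
For $K=1$, these are the equations of [2], [3].

## IV. Homogeneous tasks and self-training

When the tasks play symmetric roles, the $T$ budgets reduce to a single number.

**Assumption 8 (Homogeneous tasks).** In Assumption 1, $K=1$, $y=\pm1$, $R$ is fixed and $p\to\infty$ as $N\to\infty$. We write $\mu^t=M^t$. Moreover:

- All tasks share one fixed law for $(d,y)$, with $0<\eta=F(0)<1$.
- The prior is invariant under permutations of the tasks.
- $\mathbb Ef_M(sN\mathbb 1)/(NT)\to f(s)$ for every $s\ge0$.
- $\mathbb E\max_{S\in\mathbb S_n}|f_M(S)-\mathbb Ef_M(S)|=o(NT)$ for $n=\lfloor\alpha N\rfloor$ and every $\alpha>0$.

The last two conditions only concern the supervised problem.

**Proposition 9.** *Under Assumption 8, Assumption 2 holds with*
$$u(\alpha)=\max_{0\le s\le\alpha}\ \min_{0\le q\le R}\Big[f(s)+\alpha\psi(q)-\frac{sq}2\Big].\tag{4}$$
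*For regular $\alpha$, define $q(\alpha)$ by $\psi(q(\alpha))=u'(\alpha)$. Then $\operatorname{avg}_t\varepsilon^t(\mathcal D)\to\mathcal Q(\sqrt{q(\alpha)})$. Moreover, $f$ is differentiable at $s(\alpha)=\alpha F(q(\alpha))$, and $q(\alpha)=2f'(s(\alpha))$.*

This fixed point equation suggests alternating between guessing the labels and solving the supervised problem. Algorithm 1 does so while using each direction of the noise only once. In it, $X\in\mathbb R^{p\times n}$ is the data matrix of a task, and $\xi_j,\xi_j'$ are independent standard Gaussian vectors. The matrices $\Pi_j$ and $\Pi_j'$ are the orthogonal projectors on the spans of $w_1,\dots,w_j$ and of $w_1',\dots,w_j'$. If an orthonormalization returns zero, any admissible unit vector is used.

**Algorithm 1: Self-training**

*Input:* the data, a number of rounds $k$, and $\gamma\in(0,1)$. Set $s_0=q_0=0$, $m_0=0$ and $Y(0)=0$.

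For $j=1,\dots,k$:

1. **Set** $s_j=\alpha F(q_{j-1})$. Draw $\sigma_j$ uniformly in $[s_j-\gamma(s_j-s_{j-1}),\,s_j]$ and set $q_j=2f'(\sigma_j)$. Let $a_j=\sqrt{N(s_j-s_{j-1})}$ and $b_j=\sqrt{q_j-q_{j-1}}$.
2. **Guess** the labels of each task, entrywise: $\hat y_j=\tanh\big(\operatorname{artanh}\mathbb E[y\mid d]+\sum_{i<j}b_ih_i\big)$. Orthonormalize $\hat y_j$ against $w_1,\dots,w_{j-1}$ to get $w_j$.
3. **Create**, for each task, $g_j=(I-\Pi'_{j-1})Xw_j+\Pi'_{j-1}(a_jm_{j-1}+\xi_j)$. Extend the path $Y$ over $[Ns_{j-1},Ns_j]$ by a straight line of increment $a_jg_j$ plus an independent Brownian bridge.
4. **Apply** the supervised posterior mean to $(Y^t(N\sigma_j))_t$, treated as a block of budget $N\sigma_j\mathbb 1$. Call the result $(m^t_j)_t$.
5. **Update** each task: orthonormalize $m_j$ against $w'_1,\dots,w'_{j-1}$ to get $w'_j$, and set $h_j=(I-\Pi_j)X^{\mathsf T}w_j'+\Pi_j(b_j\hat y_j+\xi'_j)$.

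*Output:* the classifier $x\mapsto\operatorname{sign}\langle m_k^t,x\rangle$ for Task $t$.

Only Step 4 mixes the tasks, and it needs a single point of each bridge. Let $q_{\rm alg}(\alpha)$ be the smallest solution of $q=2f'_-(\alpha F(q))$, where $f'_-$ is the left derivative.

**Theorem 10.** *Under Assumption 8, for all $\alpha>0$ and $\epsilon>0$, there are $k$ and $\gamma$, independent of $N$, for which the average error of Algorithm 1 is at most $\mathcal Q(\sqrt{q_{\rm alg}(\alpha)})+\epsilon+o(1)$.*

*If $u$ is differentiable on $(0,\alpha]$, that is, if the limiting Bayes risk has no jump there, then $q_{\rm alg}(\alpha)=q(\alpha)$. The algorithm is then Bayes optimal up to $\epsilon$.*

The proof also shows that $\mathcal Q(\|m_k^t\|)$ consistently estimates the error of Task $t$. Like the method of [1], the algorithm can therefore announce its error without a test set.

## V. Unknown task relatedness

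Let $N=p$ and let $T/p$ tend to a positive limit. Take $[\mu^1,\dots,\mu^T]=O_1M_0O_2$, where $M_0$ is deterministic with bounded operator norm, and $O_1,O_2$ are independent Haar orthogonal matrices. The learner then knows the eigenvalues of the task correlation matrix, and nothing about its eigenvectors.

The supervised problem is now the denoising of a matrix of extensive rank. Its limit $f$ exists along subsequences, and we work along one of them. Under regularity conditions on the spectrum of $M_0$, this limit is expressed by a spherical integral in [16]. Tasks that share an unknown subspace are an important special case.

**Proposition 11.** *Let the labels be as in Assumption 8.*

1. *The above priors satisfy Assumption 8, so their Bayes risk is given by Proposition 9.*
2. *Let $T=p$ and $0<\theta<1/32$. Suppose that $M_0$ has $r=\lfloor\theta p\rfloor$ nonzero singular values, all equal to $\sqrt{\rho p/r}$. For every regular $\alpha$ such that*
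$$\frac{128(4+\rho)}{\rho^2}\le\frac\alpha\theta\le\frac1{16\rho(\eta+8\rho\theta)},$$
*we have $q(\alpha)\ge\rho/4>8\rho\theta\ge q_{\rm alg}(\alpha)$. In particular, the limiting Bayes risk has a jump in $(0,\alpha)$.*

Here $\rho$ is the average of $\|\mu^t\|^2$. For every $\rho>0$, the interval is nondegenerate once $\eta$ and $\theta$ are small enough. The optimal error then drops abruptly as samples are added, even though a positive proportion of them is labeled.

## VI. Limitations

### A. Scope of the model

The noise is Gaussian and isotropic, the prior is known, and the number of samples per task must be large. Theorem 6 controls all but a vanishing fraction of the tasks (hence every task when $T$ is bounded), and it excludes the transition points. We have not tried to optimize the exponent $1/7$ or the constants of Proposition 11.

### B. Computation

Our results are reductions. The formula is explicit only when the supervised function is, and Algorithm 1 is efficient only when the supervised rule is. Proposition 11 exhibits a gap for self-training. We do not prove that every efficient algorithm fails in that range.

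## VII. Concluding remarks

For Gaussian mixtures, the structure shared by the tasks and the quality of the labels can be studied separately. The former enters only through a supervised function, and the latter only through a cost defined by $K$-dimensional integrals. Every exact result on supervised multi-task learning in this model therefore has a semi-supervised counterpart. It remains to extend the algorithm to heterogeneous multiclass tasks, and to decide whether the gap of Section V is intrinsic.

## Appendix A. Preliminary lemmas

In Appendices A and B, $C$ depends only on $K$ and $R$, and $\eta\ge0$ is such that $F^t(0)\succeq\eta I$ for all $t$.

An observation $\mathcal O$ is any variable defined jointly with $M$. We write $\Sigma^t(\mathcal O)=\operatorname{Cov}(\operatorname{vec}M^t\mid\mathcal O)$, so that $\|\Sigma^t\|\le R$. New data are *fresh* if they follow the model conditionally on $M$ and on all earlier variables. A *batch* of size $b$ consists of $b$ fresh samples per task.

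For fresh data $X$, whose budget may be a function of $\mathcal O$, the *gain* $\Gamma(X\mid\mathcal O)$ is the expected divergence of the law of $X$ given $\mathcal O$ from its law when $M=0$. We have
$$\Gamma(X,X'\mid\mathcal O)=\Gamma(X\mid\mathcal O)+\Gamma(X'\mid\mathcal O,X),\qquad \Gamma(X\mid\mathcal O,W)=\Gamma(X\mid\mathcal O)+I(X;W\mid\mathcal O).\tag{5}$$
By convexity of the divergence, one sample gains at most $R/2$. Together with (5), this shows that $D$ is convex with increments in $[0,RT/2]$.

**Lemma 12.** *Let $\mathcal O'$ contain $\mathcal O$, and let $\Delta=m^t(\mathcal O')-m^t(\mathcal O)$.*

*(a) $\mathbb E\psi^t(Q^t(\mathcal O'))-\mathbb E\psi^t(Q^t(\mathcal O))\ge\frac\eta2\mathbb E\|\Delta\|^2$.*

*(b) If $\mathcal O'$ contains a fresh sample of Task $t$, then $\mathbb E\|\Delta\|^2\ge\frac\eta{1+R}\mathbb E\|\Sigma^t(\mathcal O)\|^2$. For a fresh block of budget $I_K$, the same holds with $1$ in place of $\eta$.*

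*Proof.* We have
$$\mathbb E[Q^t(\mathcal O')\mid\mathcal O]=Q^t(\mathcal O)+\mathbb E[\Delta^{\mathsf T}\Delta\mid\mathcal O].\tag{6}$$
The tangent inequality for $\psi^t$ and (1) give (a).

For (b), condition on $(\mathcal O,d)$ and let $\bar y=\mathbb E[y\mid d]$. Then $\operatorname{Cov}(x)\preceq(1+R)I$ and $\operatorname{Cov}(\operatorname{vec}M^t,x)=\Sigma^t(\bar y\otimes I_p)$. The best linear estimator thus lowers the squared error by at least $\|\Sigma^t(\bar y\otimes I_p)\|^2/(1+R)$. Average over $d$, using $\mathbb E\bar y\bar y^{\mathsf T}=F^t(0)$. For a block, the cross-covariance is $\Sigma^t$ itself. ∎

**Lemma 13.** *(a) For a fresh block $X$ whose budget $B$ is a function of $\mathcal O$,*
$$\tfrac12\mathbb E\langle B,Q(\mathcal O)\rangle\le\Gamma(X\mid\mathcal O)\le\tfrac12\mathbb E\langle B,Q(\mathcal O,X)\rangle.$$
*(b) For a batch $X$ of size $b$,*
$$b\,\mathbb E\Psi(Q(\mathcal O))\le\Gamma(X\mid\mathcal O)\le b\,\mathbb E\Psi(Q(\mathcal O,X))+CT\sqrt{b/\eta}.$$

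*Proof.* Let $X_\tau$ be a block of budget $\tau B$. The I-MMSE identity [17] reads $\Gamma(X\mid\mathcal O)=\frac12\int_0^1\mathbb E\langle B,Q(\mathcal O,X_\tau)\rangle\,d\tau$. The integrand is nondecreasing by (6), which proves (a).

For (b), consider first one sample of Task $t$, and condition on $\mathcal O$. Let $A,A'$ be independent posterior draws of $M^t$, with mean $m$ and covariance $\Sigma$. For fixed $y$, the variable $\zeta=\langle(A-m)y,(A'-m)y\rangle$ is centered and bounded by $4R$, and its variance is at most $\|\Sigma\|^2$. Hence
$$\chi^2\big(\text{law of }Ay+z\,\big\|\,\mathcal N(my,I)\big)=\mathbb Ee^\zeta-1\le C\|\Sigma\|^2.\tag{7}$$
Let $\ell_d(x)=\log\mathbb E[e^{\langle x,my\rangle-\|my\|^2/2}\mid d]$ be the log-likelihood ratio when the means equal $m$. The gain is the sum of $\mathbb E\ell_d(Ay+z)$ and of the divergence of $(d,Ay+z)$ from $(d,my+z)$. By (7), this divergence lies in $[0,C\|\Sigma\|^2]$.

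Now $\mathbb E\ell_d(my+z)=\psi^t(m^{\mathsf T}m)$ and $0\preceq\nabla^2\ell_d\preceq mm^{\mathsf T}$. In the Taylor expansion around $A=m$, the linear term has mean zero. The gain therefore lies between $\psi^t(Q^t)$ and $\psi^t(Q^t)+C\|\Sigma\|$.

Add the samples of the batch one at a time. Lemma 12(a) compares the intermediate overlaps with the initial and final ones. By Lemma 12(b), the sum of $\mathbb E\|\Sigma^t\|^2$ over the $b$ samples of Task $t$ is at most $R(1+R)/\eta$. The Cauchy–Schwarz inequality concludes. ∎

Let $L$ be the likelihood ratio, under the prior $P$, of $k$ samples per task and a block of budget $S$. Set $G_M(k,S)=\mathbb E[\log L\mid M]$, so that $G_M(0,S)=f_M(S)$ and $\mathbb EG_M(n,0)=D(n)$. When $S$ is random, $G_M(k,S)$ denotes this function evaluated at $S$.

**Lemma 14.** *We have*
$$|G_M(k,S)-G_M(k',S')|\le CT|k-k'|+C\sum_t\|S^t-S'^t\|.$$
*Given $M$, the variable $\log L-G_M(k,S)$ is sub-Gaussian, with variance proxy $C(kT+\sum_t\operatorname{tr}S^t)$.*

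*Proof.* Adding a sample multiplies $L$ by an average of $e^{\langle x,Ay'\rangle-\|Ay'\|^2/2}$ over $(A,y')$, with weights that do not depend on the noise $z$ of this sample. Jensen's inequality, used in both directions, shows that the mean over $z$ of the logarithm of this factor lies in $[-3R/2,R]$, whatever $(d,y)$. For an additional block of budget $B$, the same bounds hold, multiplied by $\sum_t\operatorname{tr}B^t$. Comparing both $S$ and $S'$ with $S+(S'-S)_+$ gives the first claim.

As a function of the Gaussian noises, $\log L$ has squared Lipschitz constant at most $R(kT+\sum_t\operatorname{tr}S^t)$. By the previous paragraph, its mean over the noises changes by at most $5R/2$ when one pair $(d,y)$ is changed. Gaussian concentration and the bounded differences inequality give the second claim. ∎

The next lemma is the key to the proofs. We write $\#W$ for the number of values of $W$, and note that $\log\#\mathbb S_n\le CT\log n$.

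**Lemma 15.** *Let $S$ be a function of a variable $W$. Let $X$ consist of $k$ fresh samples per task and a fresh block of budget $S$.*

*(a) $0\le\Gamma(X\mid W)-\mathbb EG_M(k,S)\le\log\#W$.*

*(b) Let $B$ be a random budget, with arbitrary dependence on $(M,W,X)$, and let $X'$ be a fresh block of budget $B$. Suppose that $k$, $\operatorname{tr}S^t$ and $\operatorname{tr}B^t$ are at most $Cn$, and that $\log(\#W\,\#B)\le CT\log n$. Then*
$$\Big|\Gamma(X'\mid W,X,B)-\mathbb E\big[G_M(k,S+B)-G_M(k,S)\big]\Big|\le CT\sqrt{n\log n}.$$

*Proof.* (a) The difference is the expected divergence between the laws of $X$ under the priors $P(\cdot\mid W)$ and $P$. By data processing, it is at most $I(M;W)$.

(b) Draw a fresh block $X'_\beta$ for every possible value $\beta$ of $B$, and take $X'=X'_B$. Conditionally on $(M,W)$, Lemma 14 and the sub-Gaussian maximal inequality give
$$\mathbb E\max_\beta\big|\log L(X,X'_\beta)-G_M(k,S+\beta)\big|\le CT\sqrt{n\log n}.$$
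Since $\mathbb E\log L(X)=\mathbb EG_M(k,S)$, it remains to compare the gain with $\mathbb E\log[L(X,X')/L(X)]$.

Let $\pi_0$ be the posterior computed from $P$ and $X$ as if $S$ were deterministic, and let $\pi$ be the true posterior given $(W,X,B)$. The two quantities differ by the expected divergence between the laws of $X'$ under $\pi$ and under $\pi_0$. This lies in $[0,\mathbb E\,\mathrm{KL}(\pi\|\pi_0)]$.

On $\{W=w,B=\beta\}$, Bayes' rule gives $d\pi/d\pi_0=\omega/\bar\omega$, where
$$\omega(A)=\mathbb P(W=w\mid M=A)\,\mathbb P(B=\beta\mid M=A,w,X)\le1,\qquad\bar\omega=\int\omega\,d\pi_0.$$
Thus $\mathrm{KL}(\pi\|\pi_0)\le\log(1/\bar\omega)$. On the same event, $\bar\omega$ is the sub-probability density of $X$ with respect to its law under the prior $P$ and the fixed budget $S(w)$. Summing over $(w,\beta)$ gives $\mathbb E[1/\bar\omega]\le\#W\,\#B$. By Jensen's inequality, $\mathbb E\,\mathrm{KL}(\pi\|\pi_0)\le CT\log n$. ∎

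**Lemma 16.** *Let $\varphi$ be defined on $\{0,\dots,\kappa\}\times\{0,\dots,2\kappa\}$ and be $\Lambda$-Lipschitz in each variable. Suppose that, for some $e\ge0$ and all $i\ge1$, $j<2\kappa$,*
$$\varphi(i,j)-\varphi(i-1,j)\le\varphi(i,j+1)-\varphi(i,j)+e.$$
*Then $\varphi(\kappa,0)\le\varphi(0,\kappa)+\Lambda\sqrt{2\kappa}+\kappa e$.*

*Proof.* Start a walk at $(\kappa,0)$ which decreases $i$ or increases $j$ with equal probabilities. Stop it when $i=0$ or after $2\kappa$ steps. Each step lowers $\mathbb E\varphi$ by at most $e/2$. At the end, either $i=0$ or $j-\kappa=i$. In both cases, the $\ell^1$ distance to $(0,\kappa)$ is $|i+j-\kappa|$. As $i+j-\kappa$ is a stopped simple random walk, this distance has mean at most $\sqrt{2\kappa}$. ∎

## Appendix B. Proof of Theorem 3

The proof is organized as follows:

- The lower bound exchanges supervised data for samples.
- The upper bound exchanges samples for supervised data, in an amount chosen from the current overlaps.

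We use three consequences of (2). The function $(a,S)\mapsto c_a(S)$ is positively homogeneous and subadditive. It satisfies the same Lipschitz bound as $G_M$. Finally, for every admissible $Q$ and $F(Q)=(F^t(Q^t))_t$,
$$\tfrac12\langle bF(Q),Q\rangle-c_b(bF(Q))=b\Psi(Q).\tag{8}$$

Every matrix $S\succeq0$ of trace at most $a$ is within distance $C$ of an integer matrix with the same two properties. Take $0$ if $a\le2K^2$, and otherwise round the entries of $(1-2K^2/a)S+KI$. Rounding a budget thus changes $G_M$ and $c_a$ by at most $CT$.

### A. Lower bound

We prove a slightly stronger statement. For all $S,B\in\mathbb S_n$ that are functions of $M$,
$$\mathbb E\big[G_M(0,S+B)-c_n(S)\big]\le\mathbb EG_M(n,B)+CT\sqrt n.\tag{9}$$
Let $W=(S,B)$. Let $X_{ij}$ consist of a block of budget $B+\frac inS$ and $j$ samples per task. Set
$$\varphi(i,j)=\Gamma(X_{ij}\mid W)-\tfrac in\mathbb Ec_n(S),\qquad Q=Q(W,X_{ij}).$$
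Lemma 13(a), then (2), then the lower bound of Lemma 13(b), give
$$\varphi(i,j)-\varphi(i-1,j)\le\tfrac1n\mathbb E\big[\tfrac12\langle S,Q\rangle-c_n(S)\big]\le\mathbb E\Psi(Q)\le\varphi(i,j+1)-\varphi(i,j).$$
Lemma 16 applies with $\kappa=n$, $\Lambda=CT$ and $e=0$. Lemma 15(a) then yields (9). Taking $B=0$ and the optimal $S$ gives $U(n)\le D(n)+CT\sqrt n$.

### B. Upper bound

Replace each sample, with probability $n^{-1/7}$, by a flagged sample whose vector $y$ is a revealed uniform basis vector. Since one sample gains at most $R/2$, this changes $D(n)$ by at most $CTn^{6/7}$. It changes $\psi^t$ by at most $Cn^{-1/7}$ on the admissible set, hence $U(n)$ by at most $CTn^{6/7}$. We may therefore assume that $\eta=n^{-1/7}/K$.

Define
$$\Phi(k,a)=\mathbb E\max_{S\in\mathbb S_a}\big[G_M(k,S)-c_a(S)\big],$$
so that $\Phi(n,0)=D(n)$ and $\Phi(0,n)=U(n)$. Rescaling and rounding the budgets shows that $\Phi$ is $CT$-Lipschitz on the integers.

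Fix $b\le k\le n$ and $a\le2n$. Let $S=S(M)$ be a maximizer in $\Phi(k,a)$. Let $\mathcal O$ consist of $S$, of $k$ samples per task and of a block of budget $S$, and write $Q=Q(\mathcal O)$. The budget $S$ is also admissible in $\Phi(k-b,a)$. Hence Lemmas 15(a) and 13(b) give
$$\Phi(k,a)-\Phi(k-b,a)\le b\,\mathbb E\Psi(Q)+CT\big(\sqrt{b/\eta}+\log n\big).\tag{10}$$

Next, let $B\in\mathbb S_b$ be the rounding of $bF(Q)$. It is a function of $\mathcal O$, and $S+B\in\mathbb S_{a+b}$. By subadditivity, Lemma 15(b), Lemma 13(a) and (8),
$$\begin{aligned}\Phi(k,a+b)-\Phi(k,a)&\ge\mathbb E\big[G_M(k,S+B)-G_M(k,S)-c_b(B)\big]\\&\ge\mathbb E\big[\tfrac12\langle B,Q\rangle-c_b(B)\big]-CT\sqrt{n\log n}\\&\ge b\,\mathbb E\Psi(Q)-CT\sqrt{n\log n}.\end{aligned}\tag{11}$$

Take $\kappa=\lceil n^{1/3}\rceil$ and $b=\lfloor n/\kappa\rfloor$, so that $b/\eta\le Kn$. By (10) and (11), Lemma 16 applies to $\varphi(i,j)=\Phi(ib,jb)$, with $\Lambda=CbT$ and $e=CT\sqrt{n\log n}$. Since $|n-\kappa b|\le\kappa$,
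$$D(n)-U(n)\le CT\big(\kappa+b\sqrt\kappa+\kappa\sqrt{n\log n}\big)\le CTn^{5/6}\sqrt{\log n}\le CTn^{6/7}.\qquad∎$$

## Appendix C. Proof of Theorem 6

Choose integers $\delta$ and $b$ with $n^{6/7}\ll\delta\ll b\ll n$, such that the expected suboptimality of $S_\star$ is $o(\delta T)$. Since $D$ is convex and $\alpha$ is regular,
$$\frac{D(n+b)-D(n)}{bT}\to u'(\alpha),\qquad\frac{D(n)-D(n-b)}{bT}\to u'(\alpha).\tag{12}$$
Write $J(\mathcal O)=\mathbb E\Psi(Q(\mathcal O))/T$ and $Q=Q(\mathcal D)$. We use $Q'\approx Q''$ to mean that $\operatorname{avg}_t\mathbb E\|Q'^t-Q''^t\|\to0$.

### A. Stability of the semi-supervised overlaps

By Lemma 13(b) and (12), $J(\mathcal D)\ge u'(\alpha)-o(1)$. Let $B\in\mathbb S_\delta$ be any random budget, $X'$ a fresh block of budget $B$, and $X$ a batch of size $b$. By Lemma 13(b) and (5),
$$bT\,J(\mathcal D,B,X')\le D(n+b)-D(n)+I(X;B,X'\mid\mathcal D).$$
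The last term is at most $\log\#B+I(M;X'\mid\mathcal D,B)\le CT(\log n+\delta)=o(bT)$. Hence $J(\mathcal D)$ and $J(\mathcal D,B,X')$ both tend to $u'(\alpha)$.

By Lemma 12(a), the posterior means given $\mathcal D$, given $(\mathcal D,B)$ and given $(\mathcal D,B,X')$ asymptotically agree in mean square, averaged over tasks. So do their overlaps. Lemmas 13(a) and 15(b) then give
$$\mathbb E\big[G_M(n,B)-G_M(n,0)\big]=\tfrac12\mathbb E\langle B,Q\rangle+o(\delta T).\tag{13}$$
Taking $B^t=I_K$ and using Lemma 12(b), we also get $\operatorname{avg}_t\mathbb E\|\Sigma^t(\mathcal D)\|^2\to0$.

### B. Upper bound on the supervised overlaps

Apply (9) to $S_\star$ and to the budget $\beta(M)$ attaining the maximum below, then use Theorem 3. This gives
$$\begin{aligned}\mathbb E\max_{\beta\in\mathbb S_\delta}\big[G_M(0,S_\star+\beta)-G_M(n,\beta)\big]&\le\mathbb Ec_n(S_\star)+CT\sqrt n\\&\le\mathbb E\big[G_M(0,S_\star)-G_M(n,0)\big]+o(\delta T).\end{aligned}\tag{14}$$

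Let $\tilde Q$ be $Q$ rounded entrywise to precision $1/n$. Let $\mathcal O_+$ consist of $\mathcal O_\star$, of $\tilde Q$, and of a fresh block of budget $I_K$ for each task. Set $Q_+=Q(\mathcal O_+)$, and let $\lambda^t$ be the positive part of the largest eigenvalue of $Q_+^t-Q^t$.

If $Q_+^t-\tilde Q^t$ has a positive eigenvalue, let $B^t$ be the rounding of $\delta vv^{\mathsf T}$, where $v$ is a unit top eigenvector. Otherwise let $B^t=0$. Then $B\in\mathbb S_\delta$ is a function of $\mathcal O_+$, and $\langle B^t,Q_+^t-Q^t\rangle\ge\delta\lambda^t-C$.

We use Lemma 13(a), Lemma 15(b) with $W=(S_\star,\tilde Q)$, and Lemma 14 to remove the extra budget $I_K$. Then we use (14) and (13). This gives
$$\begin{aligned}\tfrac12\mathbb E\langle B,Q_+\rangle&\le\mathbb E\big[G_M(0,S_\star+B)-G_M(0,S_\star)\big]+o(\delta T)\\&\le\mathbb E\big[G_M(n,B)-G_M(n,0)\big]+o(\delta T)\\&=\tfrac12\mathbb E\langle B,Q\rangle+o(\delta T).\end{aligned}$$
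Hence $\operatorname{avg}_t\mathbb E\lambda^t\to0$.

### C. Matching lower bound

Use the rounding of $(1-b/n)S_\star$ as a candidate in $U(n-b)$. By homogeneity of the cost and Lemmas 15(a) and 13(a),
$$\frac{U(n)-U(n-b)}{bT}\le\frac{\mathbb E\big[\frac12\langle S_\star,Q(\mathcal O_\star)\rangle-c_n(S_\star)\big]}{nT}+o(1)\le J(\mathcal O_\star)+o(1).\tag{15}$$
The left side tends to $u'(\alpha)$, by Theorem 3 and (12). Thus $J(\mathcal O_+)\ge J(\mathcal O_\star)\ge J(\mathcal D)-o(1)$.

The matrix $Q^t+\lambda^tI-Q_+^t$ is positive semidefinite. By (1),
$$\tfrac\eta2\operatorname{tr}(Q^t+\lambda^tI-Q_+^t)\le\psi^t(Q^t+\lambda^tI)-\psi^t(Q_+^t)\le\psi^t(Q^t)-\psi^t(Q_+^t)+\tfrac12\lambda^t.$$
The expectation of the right side, averaged over $t$, is at most $o(1)$. Hence $Q_+\approx Q$, and both $J(\mathcal O_+)$ and $J(\mathcal O_\star)$ tend to $u'(\alpha)$.

Lemma 12 now gives $Q(\mathcal O_\star)\approx Q_+$ and $\operatorname{avg}_t\mathbb E\|\Sigma^t(\mathcal O_\star)\|^2\to0$. This proves Item 1. All the terms of (15) have the same limit, which proves Item 3.

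Finally, by (7), the law of a test sample given $(\mathcal O,y)$ is within $C\|\Sigma^t(\mathcal O)\|$ of $\mathcal N(m^ty,I)$ in total variation. Therefore
$$\big|\varepsilon^t(\mathcal O)-\mathbb E\,\mathcal R(Q^t(\mathcal O))\big|\le C\,\mathbb E\|\Sigma^t(\mathcal O)\|.$$
Since $|\mathcal R(Q')-\mathcal R(Q'')|\le\|Q'^{1/2}-Q''^{1/2}\|$, Item 2 follows. ∎

## Appendix D. Proof of Proposition 9

Let $\bar f=\mathbb Ef_M$, which is the gain of a block. By (5), the gain of an additional block increases with the budget already observed. With coordinatewise maximum and minimum, this means that
$$\bar f(S)+\bar f(S')\le\bar f(S\vee S')+\bar f(S\wedge S').$$
Take the $T$ cyclic shifts of $S$, and sort them coordinatewise by successive replacements of pairs by their minimum and maximum. The result is the family of constant vectors $S^t\mathbb 1$. By symmetry of $\bar f$, we obtain the classical rearrangement inequality
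$$\bar f(S)\le\operatorname{avg}_t\bar f(S^t\mathbb 1).\tag{16}$$
The cost is additive over tasks, so $\bar f-c_n$ is maximized by a constant budget. The convergence to $f$ is locally uniform by Lemma 14. Theorem 3 and the last item of Assumption 8 now give (4).

By Lemma 13(a), $f$ is convex and nondecreasing, with slopes at most $R/2$. As $u$ does not depend on the bound $R$ that we use, we may enlarge $R$ so that these slopes are strictly below $R/2$. We also have $F'(q)=\mathbb E[(1-\hat y^2)^2]\in(0,1]$ (see [15]), so $\psi$ is strictly convex. The cost $\max_q[sq/2-\alpha\psi(q)]$ is therefore $C^1$ in $s$, with derivative $q_s/2$, where $q_s$ is its unique maximizer.

Let $s$ be the largest maximizer in (4). The cost vanishes on $[0,\alpha\eta]$, so $s\ge\alpha\eta$. Its slope is $R/2$ from $\alpha F(R)$ on, so $s<\alpha F(R)$. Hence $s=\alpha F(q_s)$ is interior. At $s$, the convex function $f$ is touched from above by a $C^1$ function. It is thus differentiable there, with $2f'(s)=q_s$.

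Apply Theorem 6 with $S_\star=\lfloor sN\rfloor\mathbb 1$. Item 3 and strict convexity give $\operatorname{avg}_t\mathbb E|Q^t-q_s|\to0$ and $\psi(q_s)=u'(\alpha)$. Item 2 gives the risk. ∎

## Appendix E. Proof of Theorem 10

### A. Choice of the parameters

Starting from $0$, the iteration $q\mapsto2f'_-(\alpha F(q))$ increases strictly until it becomes constant, if it ever does. By left continuity, it converges to $q_{\rm alg}$. If $q_{\rm alg}=0$, a random guess ($k=0$) suffices.

Otherwise, choose $k$ such that the first $k$ iterates increase strictly and the last is as close to $q_{\rm alg}$ as required. As $\gamma\to0$, the numbers $q_j$ of the algorithm approach these iterates from below, uniformly in the draws. For small $\gamma$, all the increments $s_j-s_{j-1}$ and $q_j-q_{j-1}$ are thus bounded below. Constants may now depend on these choices and on $\alpha$.

### B. Representation of the iterates

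For one task, write $X=\mu y^{\mathsf T}+Z$ with $y\in\{\pm1\}^n$. Then
$$g_j=a_j\mu+e_j+z_j,\qquad h_j=b_jy+e_j'+z_j',$$
where
$$\begin{aligned}z_j&=(I-\Pi'_{j-1})Zw_j+\Pi'_{j-1}\xi_j,\\ z_j'&=(I-\Pi_j)Z^{\mathsf T}w_j'+\Pi_j\xi_j',\\ e_j&=(\langle y,w_j\rangle-a_j)(I-\Pi'_{j-1})\mu+a_j\Pi'_{j-1}(m_{j-1}-\mu),\\ e_j'&=(\langle\mu,w_j'\rangle-b_j)(I-\Pi_j)y+b_j\Pi_j(\hat y_j-y).\end{aligned}$$
The vectors $z_1,z_1',z_2,\dots$ read $Z$ on mutually orthogonal subspaces. Each subspace is determined by the earlier vectors of all tasks, the means, the labels, the annotations and the auxiliary randomness already drawn. By Gaussian conditioning, each vector is standard Gaussian and independent of these earlier variables, and of its counterparts in the other tasks. In particular, $z_j$ is independent of $(M,e_j)$. Note also that $\|e_j\|,\|e_j'\|\le C\sqrt N$.

Below, $\approx$ means that the difference tends to zero in mean square, averaged over tasks.

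**Lemma 17.** *Suppose that $e_i/\sqrt N\approx0$ for all $i\le j$. Then $\|m_j\|^2\approx q_j$, and $\langle\mu-m_j,m_i\rangle\approx0$ for all $i\le j$.*

*Proof.* It suffices to argue along subsequences. We may thus fix $\sigma_1,\dots,\sigma_{j-1}$, assume the hypothesis for these values, and conclude by bounded convergence.

Call *ideal* the law under which $Y(\tau)-\tau M$ is a Brownian motion independent of $M\sim P$. By the chain rule and convexity, the divergence of the actual law of $(M,Y)$ on $[0,Ns_j]$ from the ideal one is at most
$$H=\tfrac12\sum_t\sum_{i\le j}\mathbb E\|e_i^t\|^2=o(NT).$$

On its $j$-th piece, the actual path is a Brownian motion with drift $\tilde\mu=\mu+e_j/a_j$. This drift is bounded, and $\tilde\mu\approx\mu$. Let $\tilde m(\tau)$ and $\tilde\Sigma(\tau)$ be its actual posterior mean and covariance, given the paths of all tasks up to $\tau$. Let $m(\tau)$ be the ideal posterior mean, evaluated on these paths. The innovation representation and Girsanov's formula (the mismatched estimation identity [18]) show that the conditional divergence of this piece equals
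$$\tfrac12\sum_t\int\mathbb E\|\tilde m^t(\tau)-m^t(\tau)\|^2\,d\tau,$$
which is therefore at most $H$. Lemma 12(b), applied to $\tilde\mu$, gives $\int\mathbb E\|\tilde\Sigma^t(\tau)\|^2\,d\tau\le C$.

The time $N\sigma_j$ is uniform on an interval of length of order $N$, and independent of the path. At this time we thus have $\tilde m\approx m_j$ and $\tilde\Sigma\approx0$. Each $m_i$ with $i\le j$ is a bounded function of the paths up to $N\sigma_j$, so the second claim follows.

For the first claim, fix $\sigma\in(s_{j-1},s_j)$ at which $f$ is differentiable, and a small $\nu>0$. Write $q=2f'(\sigma)$ and $\tilde m=\tilde m(N\sigma)$. Let $L(S)$ be the ideal likelihood ratio of the paths, Task $t$ being stopped at time $S^t$. Consider the budget $N(\sigma-\nu)\mathbb 1$ and the $2^T$ budgets $N(\sigma\mathbb 1+\nu\mathbb 1_E)$, where $E$ is a set of tasks. Under the actual law, Lemma 14 and the Donsker–Varadhan inequality give
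$$\mathbb E\max_S|\log L(S)-f_M(S)|\le C\sqrt{NT(H+T)}=o(NT),$$
where the maximum is over these budgets. By Assumption 8, $f_M$ may be replaced by $\bar f$.

Now take $E=\{t:\|\tilde m^t\|^2>q\}$, and continue the paths of these tasks for a time $\nu N$. The actual gain exceeds the expected increment of $\log L$ by a conditional divergence, which lies in $[0,H]$. By Lemma 13(a) for $\tilde\mu$, and by (16),
$$\frac{\nu N}2\,\mathbb E\sum_{t\in E}\|\tilde m^t\|^2\le N\,\mathbb E|E|\,\big(f(\sigma+\nu)-f(\sigma)\big)+o(NT).$$
The same argument for all tasks, between times $N(\sigma-\nu)$ and $N\sigma$, gives
$$\frac{\nu N}2\,\mathbb E\sum_t\|\tilde m^t\|^2\ge NT\big(f(\sigma)-f(\sigma-\nu)\big)-o(NT).$$
Let $N\to\infty$, then $\nu\to0$. The first inequality gives $\operatorname{avg}_t\mathbb E(\|\tilde m^t\|^2-q)_+\to0$, and the second gives $\liminf\operatorname{avg}_t\mathbb E\|\tilde m^t\|^2\ge q$. Hence $\|\tilde m\|^2\approx q$. Integrating over $\sigma$ proves the first claim. ∎

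### C. Induction and conclusion

Suppose that $e_i/\sqrt N\approx0$ and $e_i'/\sqrt N\approx0$ for all $i<j$. As $\tanh$ is Lipschitz, replacing each $h_i$ by $b_iy+z_i'$ changes $\hat y_j/\sqrt N$ negligibly. After this replacement, the entries of $\hat y_j$ are i.i.d. posterior means at signal-to-noise ratio $q_{j-1}$. The law of large numbers gives, for $i\le l\le j$,
$$\tfrac1N\langle\hat y_i,\hat y_l\rangle\approx\tfrac1N\langle\hat y_i,y\rangle\approx s_i.$$
Hence $w_i\approx(\hat y_i-\hat y_{i-1})/a_i$, with $\hat y_0=0$, and
$$(\langle y,w_j\rangle-a_j)/\sqrt N\approx0,\qquad\Pi_j(\hat y_j-y)/\sqrt N\approx0.\tag{17}$$
Similarly, whenever Lemma 17 applies up to round $l$, it gives $\langle m_i,m_{i'}\rangle\approx\langle m_i,\mu\rangle\approx q_i$ for $i\le i'\le l$. Therefore
$$\langle\mu,w_l'\rangle\approx b_l,\qquad\Pi_l'(m_l-\mu)\approx0.\tag{18}$$
By (17), and by (18) at $l=j-1$ (not needed when $j=1$), we get $e_j/\sqrt N\approx0$. Then (18) holds at $l=j$, so $e_j'/\sqrt N\approx0$. This completes the induction.

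The error of Task $t$ is $\mathcal Q(\langle\mu,m_k\rangle/\|m_k\|)\approx\mathcal Q(\sqrt{q_k})$, which proves the first part of the theorem.

Suppose now that $u$ is differentiable on $(0,\alpha]$. Then $q(\cdot)$ is continuous and nondecreasing there, so $s(\cdot)$ maps $(0,\alpha]$ onto $(0,s(\alpha)]$. By Proposition 9, $q(\alpha)$ is a fixed point, hence $q_{\rm alg}\le q(\alpha)$. It follows that $\alpha F(q_{\rm alg})=s(\alpha')$ for some $\alpha'\le\alpha$. Then $q_{\rm alg}=2f'(s(\alpha'))=q(\alpha')$, and the identity $s(\alpha')=\alpha'F(q(\alpha'))$ forces $\alpha'=\alpha$. ∎

## Appendix F. Proof of Proposition 11

*Item 1.* Only the last condition of Assumption 8 needs a proof. The gradient of $f_M(S)$ in $\mu^t$ has norm at most $n\sqrt R$, so $f_M(S)$ is $Cn\sqrt T$-Lipschitz in $O_2$. By invariance of the prior, it does not depend on $O_1$, and it is unchanged when a column of $M$ changes sign. We may thus take $O_2$ uniform on $SO(T)$, where $\Lambda$-Lipschitz functions are sub-Gaussian with variance proxy $C\Lambda^2/T$ [19]. The expected maximal deviation over the $(n+1)^T$ budgets is then at most $Cn\sqrt{T\log n}=o(NT)$.

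*Item 2.* Write $M=\sqrt{\rho p/r}\,V_1V_2^{\mathsf T}$, with independent Haar frames $V_1,V_2$ of size $p\times r$. Let $M'$ be an independent copy. The bound $\mathrm{KL}\le\log(1+\chi^2)$ gives
$$\bar f(sp\mathbb 1)\le\log\mathbb Ee^{sp\langle M,M'\rangle}=\log\mathbb E\exp\Big(\frac{s\rho p^2}r\big\langle V_1^{\mathsf T}V_1',V_2^{\mathsf T}V_2'\big\rangle\Big).$$
Realize $V_i'$ as the polar factor of a standard Gaussian matrix $Z_i$. Then $\mathbb E[Z_i\mid V_i']=\kappa V_i'$, where $\kappa\ge\mathbb E\sigma_{\min}(Z_i)\ge\sqrt p-\sqrt r\ge\sqrt p/2$ [20]. By Jensen's inequality, replacing $V_i'$ by $Z_i/\kappa$ increases the expectation.

The exponent is then a sum of $r^2$ independent products of two standard Gaussians, with a coefficient at most $4s\rho p/r$. At $s=\theta/(8\rho)$, this bound tends to $1/2$, so
$$f\Big(\frac\theta{8\rho}\Big)\le\frac{\theta^2}2\log\frac43\le\frac{\theta^2}4.$$
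By convexity, $2f'_-(s)\le8\rho\theta$ for $s\le\theta/(16\rho)$. Since $F(q)\le\eta+q$, the upper bound on $\alpha$ ensures that the iteration defining $q_{\rm alg}$ stays in $[0,8\rho\theta]$.

Next, a block of budget $sp\mathbb 1$ amounts to observing $M+Z/\sqrt{sp}$. Its best rank-$r$ approximation $\hat M$ satisfies $\|\hat M-M\|^2\le8r\|Z\|_{\rm op}^2/(sp)$, and $\mathbb E\|Z\|_{\rm op}^2=(4+o(1))p$. The average supervised overlap is therefore at least $\rho-32\theta/s-o(1)$. By Lemma 13(a), the slopes of $f$ are at least $\rho/4$ beyond $s=64\theta/\rho$. Hence $f(s)\ge\rho s/4-16\theta$ for all $s$.

Taking $s=\alpha F(\rho/2)$ in (4) gives $u(\alpha)\ge\alpha\psi(\rho/2)-16\theta$. As $u$ is convex and $u(0)=0$,
$$\psi(q(\alpha))=u'(\alpha)\ge\psi(\rho/2)-\frac{16\theta}\alpha.$$
Linear estimation of $y$ gives $F(q)\ge q/(1+q)$, so that
$$\psi(\rho/2)-\psi(\rho/4)\ge\frac{\rho^2}{8(4+\rho)}\ge\frac{16\theta}\alpha.$$
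Thus $q(\alpha)\ge\rho/4>q_{\rm alg}(\alpha)$. By Theorem 10, $u$ fails to be differentiable at some point of $(0,\alpha)$, and the limiting Bayes risk jumps there. ∎
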